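# Persistent Coresets for Stochastic Matrices with Applications to Sparse PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lang, Baykal, Abu Samra, Tannous, Feldman and Rus compute a distribution on $O(1/\varepsilon^2)$ pages that moves by at most $\varepsilon$, in the Euclidean norm, during one step of the PageRank walk. Two steps can move it by a constant. We ask whether a sparse distribution can stay almost still forever, with a size that does not depend on the number of pages or on the mixing time.

The answer is yes. For every $n\times n$ column-stochastic matrix $A$, distribution $x$ and integer $k\ge 1$, there is a distribution $z$ with at most $k$ non-zero entries such that $\|A^tz-A^tx\|_\infty\le 6/k$ for all $t\ge0$ simultaneously. In the worst case this is optimal up to the constant. In particular, $\lceil 24/\varepsilon^2\rceil$ pages suffice to keep $\|A^tz-z\|_2\le\varepsilon$ for all $t$. If $z$ must be the unweighted average of a multiset of $k\ge4$ pages, the optimal worst-case $\ell_p$ error is $\Theta(\min\{p,\log k\}\,k^{1/p-1})$. For rational input, we compute a weighted coreset with entrywise error $8/k$ in deterministic polynomial time. For the stable state of a PageRank matrix with out-degree at most $s$ and link-following probability $d$, the same error takes $\tilde O(nsk/(1-d)+k^3)$ arithmetic operations.

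**Keywords:** Coresets · PageRank · Markov chains · Discrepancy

## 1 Introduction

**Matrix notation.** We write $[n]=\{1,\dots,n\}$, $e_j$ for the $j$th standard basis vector, and $\mathbf 1$ for the all-ones vector. The set of non-zero coordinates of $z$ is $\operatorname{supp}z$. Absolute values of vectors, and inequalities between vectors, are entrywise. Throughout, $1\le p\le\infty$, and $\tilde O$ hides powers of $\log n$.

**Stochastic matrix.** A *distribution* is a vector $z\ge0$ with $\mathbf 1^\top z=1$. A matrix $A$ is *column-stochastic* if its columns are distributions. A *stable state* of $A$ is a distribution $z^*$ with $Az^*=z^*$. We make no assumption of reversibility, irreducibility or aperiodicity.

**Problem setup.** Lang et al. [9] find a distribution $z$ with $O(1/\varepsilon^2)$ non-zero entries and $\|Az-z\|_2\le\varepsilon$. An exact stable state also satisfies $A^tz^*=z^*$ for every $t$. Approximate solutions lose this property, because a stochastic matrix can gather many small errors into one large error.

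For example, let half of the pages link only to themselves, let the other half all link to one hub in that half, and let random jumps be uniform. If links are followed with probability $d$, the hub has rank at least $d/2$. The Frank–Wolfe algorithm of [9] can give the hub weight zero, and two steps from its output put weight at least $d(1-d)/2$ there. Section 6 verifies this. So we ask:

> How many non-zero entries does a distribution $z$ need in order that $A^tz$ stay close to $z$ for **all** $t$?

There are infinitely many constraints, so it is not clear that the answer is independent of $n$.

**Our result.** Up to a constant factor, all steps together cost no more than one.

- For any sequence of column-stochastic matrices, any initial distribution can be replaced by a $k$-sparse one so that the probability of every state, at every time, changes by at most $6/k$ (Theorem 1). Applied to a stable state, this gives $\sup_t\|A^tz-z\|_p=O(k^{1/p-1})$ for all $p$ at once. That order is optimal in the worst case (Theorem 5).
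- The coresets of [9] are unweighted multisets. For these, the worst-case error is larger by a factor of $\Theta(\min\{p,\log k\})$ (Theorems 2 and 5). So weights save only a constant in $\ell_2$, but they save a logarithm in $\ell_\infty$. The hard instances have $d$ tending to $1$ as this factor grows.
- Weighted coresets with error $8/k$ can be found deterministically. For the stable state of PageRank this takes $\tilde O(nsk/(1-d)+k^3)$ operations (Theorem 3). For any single rational column-stochastic matrix and rational initial distribution it takes polynomial time, even if the mixing time or the period is exponential (Theorem 4).

**Our techniques.** We run the walk forward. Whenever more than $\theta$ mass stands at one state at one time, we mark that pair as a *checkpoint* and delete the mass. Mass can be deleted only once, so there are fewer than $1/\theta$ checkpoints however long the walk runs. A reweighting that preserves the mass deleted at each checkpoint is exact on every trajectory that has met a checkpoint. The other trajectories never carry more than $\theta$ to one place. Thus about $1/\theta$ linear equations control all times, and Carathéodory's elimination shrinks the support.

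To handle an infinite horizon efficiently, we prove that the rows of all powers of a stochastic matrix have a net of polynomial size. We build this net by repeated squaring.

**Related work.** First-order methods for the one-step residual appear in [2,9]. The closest result about all times that we know is by Steinerberger and Thomas [16]. On a connected regular undirected graph they find a $k$-sparse $z$ with $\|A^tz-z^*\|_2\le|\mu_{k+1}|^t$, where $\mu_{k+1}$ is the eigenvalue of $(k+1)$st largest modulus. This is strong for large $t$, but says little until $|\mu_{k+1}|^t$ is small.

For a finite horizon $\tau$, one can stack $A^0,\dots,A^\tau$ and apply an approximate Carathéodory theorem. Sampling gives entrywise error $O(\sqrt{\log(n\tau)/k})$. Through the reduction to vector balancing [15], the Beck–Fiala theorem [3] gives $O(\tau/k)$, and the recent proof of the Komlós conjecture [6,8] gives $O(\sqrt\tau/k)$. For PageRank, the latter argument gives $O(1/(k\sqrt{1-d}))$ for all times, which already settles existence for constant $d$. Our error bounds depend on neither $\tau$ nor $d$. Deciding exactly whether an entry of $A^t$ ever attains a given value is as hard as the Skolem problem [1].

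We borrow several tools. Iterated rounding by linear algebra comes from [3]. Bohus [4] applied it to permutations by cutting them into blocks, and checkpoints play the role of his blocks. Sparsification by fractional partial colorings is used in [14]. Grouping points to accelerate Carathéodory's theorem is from [10,11]. Our lower bound uses the logarithmic discrepancy of three permutations, discovered by Newman and Nikolov [13] and simplified by Franks [5].

## 2 Preliminaries

**Definition 1 (PageRank matrix).** Let each column of $G\in\mathbb R^{n\times n}$ be zero or a distribution, with at most $s\ge1$ non-zero entries. Let $d\in(0,1)$ and let $v$ be a positive distribution. Form $\bar G$ by replacing the zero columns of $G$ by $v$. The *PageRank matrix* is
$$\Psi(G,d,v)=d\,\bar G+(1-d)\,v\mathbf 1^\top .$$

As in [9, Definition 2], $d$ is the probability of following a link. This matrix has a unique stable state, and it can be applied to a vector in $O(ns)$ operations.

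**Definition 2 (Persistent coreset).** For a column-stochastic $A$ and distributions $z,x$, let
$$\operatorname{err}_p(z,x)=\sup_{t\ge0}\|A^t(z-x)\|_p,\qquad \operatorname{drift}_p(z)=\sup_{t\ge0}\|A^tz-z\|_p .$$
We call $z$ *$k$-sparse* if $|\operatorname{supp}z|\le k$, and *$k$-uniform* if $kz$ is an integer vector. In either case we call $z$ a *persistent coreset* for $x$ with $\ell_p$ error $\operatorname{err}_p(z,x)$.

We pass between norms using
$$\|y\|_p\le\|y\|_1^{1/p}\,\|y\|_\infty^{1-1/p}.\tag{1}$$

**Lemma 1.** *If $z^*$ is a stable state of $A$, then every distribution $z$ satisfies $\operatorname{drift}_p(z)\le2\operatorname{err}_p(z,z^*)$. If $A$ is a PageRank matrix, then also $\|A^tz-z^*\|_\infty\le d^t$ and $\operatorname{err}_p(z,z^*)\le2\operatorname{drift}_p(z)$.*

*Proof.* The first claim is the triangle inequality. For a PageRank matrix and a zero-sum vector $y$, we have $A^ty=d^t\bar G^ty$. This vector has sum zero, so
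$$\|A^ty\|_\infty\le\tfrac12\|A^ty\|_1\le\tfrac12d^t\|y\|_1.$$
Taking $y=z-z^*$ proves the second claim. Letting $t\to\infty$ gives $\|z^*-z\|_p\le\operatorname{drift}_p(z)$, and the triangle inequality gives the third. ∎

**Fact 1.** *Given a closed bounded box in $\mathbb R^M$ containing the origin, and $q\le M$ homogeneous linear equations, one can find in $O(M^3)$ operations a solution in the box with at least $M-q$ coordinates at endpoints of their intervals.*

This is standard elimination. Start at the origin and follow a non-zero solution of the equations until a moving coordinate reaches an endpoint. Freeze that coordinate, update a basis of the remaining directions in $O(M^2)$ operations, and repeat. Each step lowers the dimension by one. Any vertex of the feasible polytope also has the stated property, so for rational data linear programming finds such a point in polynomial time.

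**Outline of Presentation.** Section 3 constructs the coresets. Section 4 speeds up the construction for sparse PageRank. Section 5 gives the polynomial-time algorithm without damping, and Section 6 proves the lower bounds.

## 3 Algorithm

In this section the matrix may change at each step. Fix column-stochastic matrices $A_1,\dots,A_\tau$, and put $K_0=I$ and $K_t=A_t\cdots A_1$.

---
**Algorithm 1** Input: $A_1,\dots,A_\tau$, a non-zero vector $w\ge0$, a threshold $\theta>0$

1. $r\leftarrow w$, $H\leftarrow\emptyset$
2. **for** $t=0,\dots,\tau$ **do**
3. &emsp; **if** $t>0$ **then** $r\leftarrow A_tr$
4. &emsp; **for** each $j$ with $r_j>\theta$: add $(t,j)$ to $H$ and set $r_j\leftarrow0$
5. Output the set $H$ of checkpoints

---

Let $D_t$ be the diagonal matrix whose $j$th diagonal entry is $0$ if $(t,j)\in H$ and $1$ otherwise. Define the non-negative matrices
$$L_0=I,\qquad L_t=A_tD_{t-1}L_{t-1}.$$
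In iteration $t$, the vector $r$ equals $L_tw$ before Line 4 and $D_tL_tw$ after it. Call a vector $y$ *balanced* if it satisfies the $|H|+1$ equations
$$\mathbf 1^\top y=0,\qquad (L_ty)_j=0\quad\text{for all }(t,j)\in H.$$

**Lemma 2.** *We have $|H|<\|w\|_1/\theta$. Every balanced $y$ with $|y|\le w$ satisfies $\|K_ty\|_\infty\le\theta$ for all $0\le t\le\tau$.*

*Proof.* Line 3 preserves the sum of the non-negative vector $r$, and each checkpoint lowers this sum by more than $\theta$. This bounds $|H|$.

If $y$ is balanced, then $D_tL_ty=L_ty$ for every $t$. Hence $L_ty=A_tL_{t-1}y$, and by induction $L_ty=K_ty$. Since $D_tL_t$ is non-negative,
$$|K_ty|=|D_tL_ty|\le D_tL_tw\le\theta\mathbf 1 .\qquad∎$$

The next algorithm adds balanced vectors to a distribution in order to cancel its entries. It uses a small threshold while the support is large, so that the errors form a geometric series.

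---
**Algorithm 2** Input: $A_1,\dots,A_\tau$, a distribution $x$, an integer $k\ge1$

1. Define $m_0=k$, $\;q_i=\lceil m_i/2\rceil$ and $m_{i+1}=m_i+q_i$ for $i\ge0$
2. $z\leftarrow x$
3. **while** $m:=|\operatorname{supp}z|>k$ **do**
4. &emsp; choose $i$ with $m_i<m\le m_{i+1}$
5. &emsp; run Algorithm 1 with $w=z$ and $\theta=1/q_i$
6. &emsp; find a balanced $y$ with $|y|\le z$ and $|y_j|=z_j$ for at least $m-q_i$ indices $j\in\operatorname{supp}z$
7. &emsp; replace $z$ by whichever of $z+y$ and $z-y$ has smaller support
8. Output $z$

---

**Theorem 1.** *Let $A_1,A_2,\dots$ be a finite or infinite sequence of $n\times n$ column-stochastic matrices, $x$ a distribution, and $k\ge1$. There is a $k$-sparse distribution $z$ with $\operatorname{supp}z\subseteq\operatorname{supp}x$ such that*
$$\|K_t(z-x)\|_\infty\le 6/k\qquad\text{for every }t\ge0 .$$
*For a finite sequence, Algorithm 2 outputs such a $z$.*

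*Proof.* Consider one iteration. By Lemma 2, $|H|\le q_i-1$, so being balanced imposes at most $q_i$ equations. Fact 1 therefore provides the vector in Line 6.

Both $z+y$ and $z-y$ are distributions supported within $\operatorname{supp}z$. Each index with $|y_j|=z_j$ vanishes in one of them. So the new support has size at most
$$m-\frac{m-q_i}2\le\frac{m_{i+1}+q_i}{2}=\frac{m_i}{2}+q_i\le m_i+\frac12 ,$$
and hence at most $m_i$. Each index $i$ is therefore used at most once.

By Lemma 2, the iteration changes each entry of each $K_tz$ by at most $1/q_i$. Since $m_i\ge(3/2)^ik$, the total change is at most
$$\sum_{i\ge0}\frac1{q_i}\le\frac2k\sum_{i\ge0}\Big(\frac23\Big)^i=\frac6k .$$

For an infinite sequence, let $Z_\tau$ be the set of $k$-sparse distributions supported within $\operatorname{supp}x$ that satisfy the bound for $t\le\tau$. These sets are non-empty, compact and nested, so they have a common point. ∎

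Taking $x$ to be a stable state, and using Lemma 1 and (1), answers our question.

**Corollary 1.** *Every column-stochastic matrix has a $k$-sparse distribution $z$ with $\operatorname{drift}_p(z)\le2^{1/p}(12/k)^{1-1/p}$ for all $p$. In particular, $\operatorname{drift}_2(z)\le\sqrt{24/k}$.*

Theorem 1 also compresses personalization vectors. For column-stochastic $G$, the PageRank vector is $(1-d)\sum_t d^tG^tv$. So one set of $k$ weighted seed pages can replace $v$, with entrywise error at most $6/k$, for all damping factors at once.

We now remove the weights. For $k\ge2$, write $\lambda=\min\{p,\log_2k\}$.

**Theorem 2.** *In the setting of Theorem 1 with $k\ge2$, there is a $k$-uniform distribution $z$ such that*
$$\|K_t(z-x)\|_p\le10\,\lambda\,k^{1/p-1}\qquad\text{for all }t\text{ and all }p.$$

*Proof.* There are finitely many $k$-uniform distributions, so it suffices to treat a finite sequence. Let $z'$ be given by Theorem 1. By (1), its $\ell_p$ error is at most $6k^{1/p-1}$. We round $b=kz'$ to an integer vector while keeping its sum.

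Suppose $b$ has $m>0$ non-integer entries. Run Algorithm 1 with $\theta=2$ and with $w$ the indicator vector of these entries. Then $|H|<m/2$, so being balanced imposes at most $\lceil m/2\rceil$ equations. By Fact 1 there is a balanced $y$ with
$$\lfloor b\rfloor\le b+y\le\lceil b\rceil$$
such that $b+y$ has at most $\lceil m/2\rceil$ non-integer entries. Since $|y|\le w$, we have $\|K_ty\|_1\le m$, and Lemma 2 gives $\|K_ty\|_\infty\le2$. Replace $b$ by $b+y$ and repeat.

Let $R=\lceil\log_2k\rceil$. In round $i=0,\dots,R-1$ we have $m\le2^{R-i}\le2k\,2^{-i}$, so (1) gives $\|K_ty\|_p\le2(k2^{-i})^{1/p}$. After $R$ rounds at most one entry is non-integer. The entries sum to $k$, so none is.

Finally, $R\le2\log_2k$ and $1-2^{-1/p}\ge1/(2p)$, so $\sum_{i<R}2^{-i/p}\le2\lambda$. Thus $z=b/k$ has error at most $(6+4\lambda)k^{1/p-1}\le10\lambda k^{1/p-1}$. ∎

## 4 Sparse Runtime

The first iterations of Algorithm 2 solve systems in up to $n$ unknowns. Following [10,11], we avoid this by scaling whole blocks of pages together. For PageRank, Lemma 1 also lets us truncate the horizon. All calls below use $A_1=\dots=A_\tau=A$.

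---
**Algorithm 3** Input: $G,d,v$ defining $A=\Psi(G,d,v)$, an integer $2\le k<n$

1. $\tau\leftarrow\lceil\ln k/(1-d)\rceil$, $\;R\leftarrow\lceil\log_{16/13}n\rceil$, $\;q\leftarrow kR$
2. $z\leftarrow A^\tau v$
3. **while** $|\operatorname{supp}z|\ge4q$ **do**
4. &emsp; run Algorithm 1 with $w=z$ and $\theta=1/q$
5. &emsp; split $\operatorname{supp}z$ into $4q$ blocks whose sizes differ by at most one, and let $z^{(b)}$ be the restriction of $z$ to block $b$
6. &emsp; find $\sigma\in[-1,1]^{4q}$, with at least $3q/2$ entries equal to $-1$, such that $y=\sum_b\sigma_bz^{(b)}$ is balanced
7. &emsp; $z\leftarrow z+y$
8. Output the result of Algorithm 2 on $z$ and $k$

---

**Theorem 3.** *Algorithm 3 is deterministic and outputs a $k$-sparse distribution $z$ with $\operatorname{err}_\infty(z,z^*)\le8/k$. It uses*
$$O\Big(\frac{nsk\log^3n}{1-d}+k^3\log^4n\Big)$$
*arithmetic operations and stores $O(n+k^2\log^2n)$ numbers besides the input.*

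*Proof.* Line 6 imposes at most $q$ equations on $\sigma$. Fact 1 gives a solution with at least $3q$ entries in $\{-1,1\}$. After negating it if necessary, at least half of these are $-1$.

If the support has size $m\ge4q$, each block has at least $m/(8q)$ pages. So Line 7 removes at least $3m/16$ pages and leaves $z$ a distribution. There are therefore at most $R$ iterations. By Lemma 2, each contributes error at most $1/q$ at times $t\le\tau$, for a total of at most $1/k$.

Line 8 contributes at most $6/k$. By Lemma 1, starting from $A^\tau v$ instead of $z^*$ contributes at most $d^\tau\le1/k$. This proves the bound for $t\le\tau$. For $t>\tau$, Lemma 1 gives $\|A^tz-z^*\|_\infty\le1/k$ directly.

For the cost, Line 2 and each run of Algorithm 1 take $O(\tau ns)$ operations. The coefficients of $\sigma_b$ in all the equations come from one pass of $z^{(b)}$ through the recursion for $L_t$. This takes $O(\tau ns)$ operations and $O(n)$ working memory. An iteration thus takes $O(q\tau ns+q^3)$ operations and $O(n+q^2)$ memory. The same bounds cover all of Line 8, where the support sizes start below $4q$ and decrease geometrically. The total is $O(R(q\tau ns+q^3))$, as claimed. ∎

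Taking $k=\lceil32/\varepsilon^2\rceil$ gives $\operatorname{drift}_2(z)\le\varepsilon$ and $\|z-z^*\|_2\le\varepsilon$. For constant $d$ the cost is $\tilde O(ns/\varepsilon^2+\varepsilon^{-6})$. The one-step guarantee of [9] costs $O(ns/\varepsilon^2)$.

## 5 Runtime without Damping

A general chain may take exponentially long to settle, and may then cycle with an exponentially long period. We show that polynomially many times still represent all the others.

Let $f_{t,j}\in[0,1]^n$ be the $j$th row of $A^t$. In this section, distances between rows are measured in $\ell_\infty$.

**Lemma 3.** *Let $A$ be column-stochastic and $0<\eta\le1$. Any family of rows $f_{t,j}$ with pairwise distances greater than $\eta$ has $O((n/\eta)^5)$ members.*

*Proof.* Let $m_{t,j}=\|f_{t,j}\|_1$ and $g_{t,j}=f_{t,j}/m_{t,j}$, with $g_{t,j}=0$ for a zero row. Since $\sum_jm_{t,j}=n$, the potential
$$V_t=\sum_jm_{t,j}\|g_{t,j}\|_2^2$$
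lies in $[0,n]$.

Let $t_0\le t$ and $C=A^{t-t_0}$, so that $f_{t,j}=\sum_iC_{ji}f_{t_0,i}$. Then $g_{t,j}$ is the weighted mean of the $g_{t_0,i}$, with weights $C_{ji}m_{t_0,i}$ that sum to $m_{t,j}$. The variance identity and $\sum_jC_{ji}=1$ give
$$V_{t_0}-V_t=\sum_{j}\sum_iC_{ji}\,m_{t_0,i}\,\|g_{t_0,i}-g_{t,j}\|_2^2 .\tag{2}$$

At most one member of the family has $m_{t,j}\le\eta$, and we discard it. Put $\rho=\eta/(4n)$ and $\gamma=\rho^2\eta/2$. Group the other members by the values of $\lfloor V_t/\gamma\rfloor$ and $\lfloor2m_{t,j}/\eta\rfloor$. There are $O((n/\eta)^4)$ groups, so it suffices to show that each has at most $2n/\eta$ members.

Two members $mg$ and $m'g'$ of one group satisfy
$$\eta<\|mg-m'g'\|_\infty\le n\|g-g'\|_2+\eta/2 ,$$
so $\|g-g'\|_2>2\rho$. The closed Euclidean balls of radius $\rho$ around the normalized members are therefore disjoint.

Let $t_0$ be the earliest time in the group, and let $f_{t,j}$ be a member. By (2), the indices $i$ with $g_{t_0,i}$ outside its ball have total weight $\sum C_{ji}m_{t_0,i}$ at most $\gamma/\rho^2=\eta/2$. The indices inside its ball therefore have total weight at least $\eta/2$. Since $C_{ji}\le1$, their values $m_{t_0,i}$ also sum to at least $\eta/2$. The balls are disjoint and $\sum_im_{t_0,i}=n$, so the group has at most $2n/\eta$ members. ∎

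We also need a crude horizon, which follows from the standard structure of finite chains.

**Lemma 4.** *Let $a$ be the smallest non-zero entry of $A$, let $0<\delta<1$, and put $u=n^3\lceil4a^{-n^3}/\delta\rceil$. For every $t$ there is a $t'<2u+n!$ such that all entries of $A^t-A^{t'}$ have absolute value at most $\delta$.*

*Proof.* Put $\beta=(1-a^{n^3})^{u/n^3}\le\delta/4$. From any state, the walk reaches a recurrent state within $n$ steps with probability at least $a^n$. So $A^ue_i=y+y'$ with $y,y'\ge0$, where $y$ is supported on recurrent states and $\|y'\|_1\le\beta$.

A recurrent class of period $h\le n$ splits into $h$ cyclic subclasses, and $A^h$ is primitive on each of them. By Wielandt's theorem [7, Section 8.5], the $n^2$th power of a primitive matrix of order at most $n$ is positive. Hence all entries of $A^{hn^2}$ within a subclass are at least $a^{n^3}$.

Consider vectors supported on recurrent states that sum to zero on every subclass. This property is preserved by $A$. By the bound on the entries, $n^3$ steps multiply the $\ell_1$ norm of such a vector by at most $1-a^{n^3}$. If $D$ is a multiple of $n!$, then $A^Dy-y$ is such a vector. Therefore
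$$\|(A^{2u+D}-A^{2u})e_i\|_1\le\|A^u(A^Dy-y)\|_1+2\|y'\|_1\le4\beta\le\delta .$$
Further multiplication by $A$ does not increase this norm. So for $t\ge2u$ we may take $t'=2u+((t-2u)\bmod n!)$, and otherwise $t'=t$. ∎

**Theorem 4.** *Given a rational column-stochastic matrix $A$, a rational distribution $x$ and $k\ge1$, one can compute a $k$-sparse distribution $z$ with $\operatorname{err}_\infty(z,x)\le8/k$ deterministically, in time polynomial in the bit length of the input.*

*Proof.* We may assume $k<n$. Put $\delta=1/(4k)$, $R=\lceil\log_2(2u+n!)\rceil$ with $u$ from Lemma 4, and $\eta=\delta/R$. Both $R$ and $1/\eta$ are polynomial in the input length.

*Computing powers.* Measure matrices by the largest $\ell_1$ norm of a column. In this norm, errors at most add when column-stochastic matrices are multiplied. Use repeated squaring, and round the columns of each product to distributions with $O(R+\log(n/\xi))$-bit entries. For any $t\le2^R$, this gives a column-stochastic matrix within $\xi$ of $A^t$, in time polynomial in the input length and $\log(1/\xi)$.

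*Building a net.* Start with $U=\{(0,j):j\in[n]\}$ and perform rounds $r=0,\dots,R-1$. In round $r$, examine each $(t,j)$ that was in $U$ at the start of the round. Add $(t+2^r,j)$ to $U$ unless its computed row is within $\eta$ of the computed row of a current member. All rows are computed to accuracy $\eta/4$.

The true rows of the members are more than $\eta/2$ apart, so $|U|=O((n/\eta)^5)$ by Lemma 3. The true row of a rejected pair is within $3\eta/2$ of the row of a member.

Now $f_{t+2^r,j}=f_{t,j}A^{2^r}$, and multiplying rows on the right by a column-stochastic matrix does not increase their distance. By induction, after $r$ rounds every $f_{t,j}$ with $t<2^r$ is within $3r\eta/2$ of the row of a member. By Lemma 4, every row of every power is finally within $3R\eta/2+\delta=5/(8k)$ of the row of a member.

*Sparsifying.* Let $0=t_0<t_1<\dots<t_\tau$ be the times that occur in $U$. Compute column-stochastic matrices $A_i$ within $1/(8k(\tau+1))$ of $A^{t_i-t_{i-1}}$. Then $K_i=A_i\cdots A_1$ is within $1/(8k)$ of $A^{t_i}$. So every $f_{t,j}$ is within $3/(4k)$ of a row of some $K_i$.

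Run Algorithm 2 on this sequence. After each of its at most $n$ iterations, round $z$ to a distribution with $O(\log n)$-bit entries, moving it by at most $1/(2kn)$ in $\ell_1$ and not enlarging its support. All numbers then have polynomial length, and the output satisfies $\|K_i(z-x)\|_\infty\le6/k+1/(2k)$ for every $i$. Since $\|z-x\|_1\le2$, for all $t$ and $j$ we get
$$|f_{t,j}(z-x)|\le\frac6k+\frac1{2k}+2\cdot\frac3{4k}=\frac8k .\qquad∎$$

A rational stable state can be found by linear programming. So a $k$-sparse $z$ with $\operatorname{drift}_\infty(z)\le16/k$ is also computable in polynomial time.

## 6 Lower Bounds

**The one-step algorithm.** We first verify the example from the introduction for Algorithm 2 of [9], with ties broken toward the smallest index. Let $n=2N$ with $N>8/\varepsilon^2$, and let $v$ be uniform. Pages $1,\dots,N$ link to themselves, and pages $N+1,\dots,n$ link to page $n$.

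That algorithm keeps an average $x$ of columns of $B=A-I$, starting from column 1. It makes fewer than $N$ selections, each minimizing $(Be_j)^\top x$ over $j$. While only columns in $[N]$ have been selected, $x=(1-d)(v-y)$ for a distribution $y$ on fewer than $N$ pages of $[N]$. Direct calculation then gives
$$(Be_j)^\top x=(1-d)^2(y_j-1/n)\qquad\text{for every }j\in[n].$$
So the next selection is again in $[N]$, and the output $z$ is supported there. The second half of the pages has mass $1/2$ under $z^*$ and mass $(1-d)/2$ under $Az$. Hence $z_n=0$, while $z^*_n\ge d/2$ and $(A^2z)_n\ge d(1-d)/2$.

**Optimality.** We need the three-permutation lower bound of [13,5] for colorings by odd integers. We include a direct proof. Following the colors down a tree is familiar from Hoffman's example in discrepancy theory [12].

**Lemma 5.** *Let $V$ be the vertex set of the complete binary tree with $2^\ell-1$ vertices, and let $\chi$ assign an odd integer to each vertex. Some prefix $P$ of the preorder, inorder or postorder traversal has $|\chi(P)|\ge\ell/4$, where $\chi(P)=\sum_{u\in P}\chi(u)$.*

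*Proof.* Walk from the root to a leaf, going left at positive vertices and right at negative ones. Let $P^+$ and $P^-$ be the positive and negative vertices among the $\ell$ visited. Let $W$ be the union of the left subtrees of the vertices in $P^-$. By induction on the depth:

- $W$ is a prefix of the postorder;
- $W\cup P^-$ is a prefix of the inorder;
- $W\cup P^-\cup P^+$ is a prefix of the preorder.

The claim follows from
$$\chi(W)-2\chi(W\cup P^-)+\chi(W\cup P^-\cup P^+)=\chi(P^+)-\chi(P^-)\ge\ell .\qquad∎$$

**Theorem 5.** *Let $1\le p\le\infty$.*

*(a) For every $k\ge1$ there is a PageRank matrix for which every $k$-sparse distribution $z$ has $\operatorname{drift}_p(z)\ge\frac12k^{1/p-1}$.*

*(b) For every $k\ge4$ there is a PageRank matrix, with $d$ depending on $k$ and $p$, for which every $k$-uniform distribution $z$ has $\operatorname{drift}_p(z)\ge\lambda\,k^{1/p-1}/6144$, where $\lambda=\min\{p,\log_2k\}$.*

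*Proof.* (a) Take $n=2k$, $G=0$ and $v$ uniform. Then $Az=v$, and $z$ has at least $k$ zero entries. So $\|Az-z\|_p\ge k^{1/p}/(2k)$.

(b) Put $\ell=\lfloor\min\{p,\log_4k\}\rfloor\ge1$ and $N=2^\ell-1$. For a vertex $u$ of the tree in Lemma 5, let $\pi_1(u),\pi_2(u),\pi_3(u)\in[N]$ be its positions in the three traversals.

We build a gadget with layers $0,\dots,N$. Layer $0$ is $V$. Layer $t\ge1$ consists of the triples $(t,c,r)$ with $c\in[3]$ and $t\le r\le N$. The links out of a page are equally likely, and are as follows:

- each $u\in V$ links to the three pages $(1,c,\pi_c(u))$;
- for $t<N$, page $(t,c,r)$ links to $(t+1,c,\max\{r,t+1\})$;
- each page of layer $N$ links to all of $V$.

Links advance the layer cyclically. So for $1\le t\le N$, a $t$-step path that ends in layer $t$ starts in layer $0$. A walk from $u$ that first chooses $c$ is at $(t,c,\max\{\pi_c(u),t\})$ after $t$ steps. Therefore, for any vector $\chi$, the link matrix $G$ satisfies
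$$(G^t\chi)_{(t,c,t)}=\frac13\sum_{u\in V:\ \pi_c(u)\le t}\chi_u .\tag{3}$$

Put mass $1/(2k)$ on each page of layer $0$, and give each later layer the image of the previous one. This defines a positive invariant vector of the gadget, with total mass $N(N+1)/(2k)<4^\ell/(2k)$.

Take $M=\lfloor k/4^\ell\rfloor\ge k/(2\cdot4^\ell)$ disjoint gadgets. Their total mass is below $1/2$. Give the remaining mass to one extra page that links to itself. We obtain a column-stochastic $G$ and a positive distribution $v$ with $Gv=v$. Let $d=1-1/(2N)$ and $A=\Psi(G,d,v)$. Then $z^*=v$, and $d^t\ge1/2$ for $t\le N$.

Let $z$ be $k$-uniform and put $\chi=2k(z-v)$. This vector has sum zero, so
$$A^t(z-v)=\frac{d^t}{2k}\,G^t\chi .$$
On layer $0$ of every gadget, the entries of $\chi$ are odd integers. By Lemma 5 and (3), each gadget has a time $t\in[N]$ at which one of its entries of $A^t(z-v)$ has absolute value at least
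$$\frac12\cdot\frac1{2k}\cdot\frac13\cdot\frac\ell4=\frac{\ell}{48k}.$$
One time $t$ serves at least $\lceil M/N\rceil\ge k/(2\cdot8^\ell)$ gadgets. Since $\ell\le p$ we have $(2\cdot8^\ell)^{1/p}\le16$, and also $\ell\ge\lambda/4$. Thus
$$\operatorname{err}_p(z,z^*)\ge\frac{\ell}{48k}\Big(\frac{k}{2\cdot8^\ell}\Big)^{1/p}\ge\frac{\lambda\,k^{1/p-1}}{3072}.$$
Lemma 1 completes the proof. ∎

By Lemma 1, these bounds on drift show that Theorems 1 and 2 are optimal up to absolute constants. In particular, as $\varepsilon\to0$, keeping every entry within $\varepsilon$ forever takes $\Theta(1/\varepsilon)$ weighted pages in the worst case, or an unweighted multiset of size $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$.
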